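# Safe replay of off-policy returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Retrace($\lambda$) is called safe because its expected operator is a contraction for every behaviour policy. In practice it is applied repeatedly to a finite replay memory. We ask how large that memory must be for the iteration to converge. Unlike one-step learning and Tree-backup, replayed Retrace can diverge with a lookup table, even in a deterministic three-state problem whose transitions are all stored. For a fixed target policy, $N$ state-action pairs, horizon $H=1/(1-\gamma)$ and small failure probability $\delta$, we prove that order $H^2\log(N/\delta)$ sequences per pair are necessary and sufficient. The threshold drops to $H\log(N/\delta)$ when untruncated sequences come from one behaviour policy and the update is damped. Either a second behaviour policy or an undamped update restores $H^2$. If the target policy may be chosen after seeing the memory, the threshold is $H^2N$ up to a logarithm.

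---

An off-policy method is valuable largely because it lets an agent reuse its data. Munos et al. (2016) designed Retrace($\lambda$) for this purpose and tested it with experience replay. Their theorems, however, concern the expected operator and updates from fresh trajectories. An agent that replays a fixed memory iterates a different operator, in which the same sampling errors return at every step. This paper asks *how much data makes that operator safe*.

For one-step learning the answer is immediate. The memory defines an empirical Markov decision process, and replay converges to its value function, as Sutton (1988) showed for batch TD(0). Retrace has no such interpretation, because its targets put negative weights on some Q-values. Gruslys et al. (2018) noticed these weights in the distributional setting and observed that they disappear in expectation. In a finite memory they remain.

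The existing theory does not cover this situation. Later work on return-based methods studies the contraction of the expected operator and the variance of a single update (Rowland et al., 2020; Daley et al., 2023; Han et al., 2026). The finite-sample bounds of Chen et al. (2021) are for one pass over a stream, and those of Tagorti and Scherrer (2015) for batch LSTD($\lambda$) are on-policy. The known divergence of Retrace, due to Touati et al. (2018), comes from function approximation.

We give upper and lower bounds on the memory size that match up to constants. To our knowledge these are the first stability thresholds for replayed Retrace. The difficulty is that at the threshold the empirical operator need not be a supremum-norm contraction. We therefore locate its spectrum directly, by applying a leave-one-out argument to its resolvent.

## 1 Notation

Consider a finite Markov decision process (MDP) $(\mathcal X,\mathcal A,\gamma,P,r)$ with $|r|\le1$. We write $z=(x,a)$ for a state-action pair, $N$ for the number of pairs, and $H=1/(1-\gamma)$. For a target policy $\pi$, let $\mathbb E_\pi Q(x,\cdot)=\sum_a\pi(a|x)Q(x,a)$, let $P^\pi$ be the transition matrix on pairs, and let $Q^\pi=(I-\gamma P^\pi)^{-1}r$.

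The supremum norm and its induced matrix norm are written $\|\cdot\|$. For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry and $\|\cdot\|_{\rm sum}$ is the sum of the absolute entries. The all-ones vector is $e$, and $\mathbf 1_y$ is the indicator of the pair $y$. The letters $C$ and $\kappa$ denote positive universal constants. Throughout, $\delta\in(0,1/2)$ and $\ell=\log(NH/\delta)$.

**Return-based targets:** A *sequence* of length $L\le\infty$ starts at a pair $z_0$ and makes $L$ transitions, drawing $a_t\sim\mu(\cdot|x_t)$ for $t\ge1$. Its traces are $c_t=c(z_t)$ for $t<L$ and $c_t=0$ for $t\ge L$, where

$$0\le c(x,a)\le\min\Big(1,\frac{\pi(a|x)}{\mu(a|x)}\Big).\tag{1}$$

Put $b_0=1$ and $b_t=\gamma^tc_1\cdots c_t$. The target for $Q(z_0)$ is

$$Q(z_0)+\sum_{t\ge0}b_t\big(r(z_t)+\gamma\mathbb E_\pi Q(x_{t+1},\cdot)-Q(z_t)\big)=\sum_{t\ge0}b_tr(z_t)+g(Q),\tag{2}$$

where

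$$g(v)=\sum_{t\ge1}\gamma b_{t-1}\big[\mathbb E_\pi v(x_t,\cdot)-c_tv(z_t)\big].\tag{3}$$

The coefficients of the linear form $g$ have absolute sum at most $2\min(H,L)$, and $g(e)=1-\sum_tb_t/H$. Averaging the bracket in (3) over $a_t$ leaves the weights $\pi-\mu c\ge0$. Hence $\mathbb Eg$ has non-negative coefficients with sum at most $\gamma$. This is the contraction proved by Munos et al. (2016, Theorem 1).

**Replay:** A *memory* holds $n$ sequences starting at each pair, all independent. Each sequence may have its own behaviour policy and length, fixed in advance. Section 3.4 treats memories in which every position of a sequence is updated.

Let $\widehat{\mathcal R}Q(z)$ be the average of the targets (2) over the sequences starting at $z$. This operator is affine. We denote its linear part by $\hat A$ and put $A=\mathbb E\hat A$. Let $h(z)\in[1,H]$ be the average of $\mathbb E\sum_tb_t$ over the same sequences, and let $h_*=\min_zh(z)$. Then

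$$A\ge0,\qquad Ae=e-h/H.\tag{4}$$

Replay with step size $\alpha\in(0,1]$ is the iteration

$$Q_{k+1}=(1-\alpha)Q_k+\alpha\widehat{\mathcal R}Q_k .$$

The case $\alpha=1$ fits frozen targets exactly, as with a target network. Small $\alpha$ gives the mean dynamics of sampling uniformly from the memory.

Replay is *stable* if $(1-\alpha)I+\alpha\hat A$ has spectral radius below 1, so that it converges from every $Q_0$. It *diverges* if the spectral radius exceeds 1, so that the iterates are unbounded for almost every $Q_0$.

## 2 Off-Policy Algorithms under Replay

**One-step learning: $c=0$.** Here $\hat A$ is $\gamma$ times a stochastic matrix. Replay is stable on every memory.

**Tree-backup, TB($\lambda$): $c=\lambda\pi(a|x)$.** For the traces of Precup et al. (2000), the bracket in (3) has non-negative coefficients before any averaging. Thus $\|\hat A\|\le\gamma$ on every memory and for every $\pi$.

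**Retrace($\lambda$): $c=\lambda\min(1,\pi(a|x)/\mu(a|x))$.** The sampled action receives the weight $\pi(a_t|x_t)-c_t$, which can be negative when $\pi$ is stochastic. The action frequencies in the memory differ from $\mu$, so these weights do not cancel. This resembles the policy mismatch that destabilizes $Q^\pi(\lambda)$ (Harutyunyan et al., 2016), except that here it is caused by sampling alone.

The effect on $\|\hat A\|$ is large. Take two actions, $\pi=\mu$ uniform, $\lambda=1$, $L=2$ and uniformly random next states. When $|\mathcal X|\gg n^2$, the $2n$ states visited from a given pair are typically distinct. That row of $\hat A$ then has absolute sum $\gamma+\gamma^2$.

Table 1 summarizes what we prove. The lower bounds are for Retrace(1). The upper bounds for a fixed $\pi$ hold for all traces satisfying (1).

| Algorithm and memory | Step size | Threshold for $n$ |
|---|---|---|
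| One-step or TB($\lambda$) | any | $1$ |
| Retrace, arbitrary behaviours and lengths | any | $H^2\log(N/\delta)$ |
| Retrace, one behaviour, $L=\infty$ | $\alpha=1$ | $H^2\log(N/\delta)$ |
| Retrace, one behaviour, $L=\infty$ | $\alpha\le1/2$ | $H\log(N/\delta)$ |
| Retrace, every-visit form, fixed $L\ge2$ | $\alpha=1$ | $H^2\log(N/\delta)$ † |
| Retrace, all target policies at once | $\alpha=1$ | $H^2N$ † |

*Table 1: Worst-case order of the number of sequences per pair needed for stability with probability $1-\delta$, when $\gamma\ge0.95$, $N\ge9$ and $N/\delta\ge\max(H,10^6)$. †The upper bound has one additional logarithmic factor.*

## 3 Analysis of Replayed Retrace($\lambda$)

We begin with the lower bounds and then prove the upper bounds in turn.

### 3.1 Divergence

**Theorem 1.** *Consider Retrace(1) with $\gamma\ge0.95$, and let $N\ge9$ and $n\ge1$. For each of (a)–(c) there are policies and an MDP with at most $N$ pairs having the stated property.*

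*(a) With one behaviour policy and any length $2\le L\le\infty$, replay with $\alpha=1$ diverges with probability at least $\min\big(\frac12,\,10^{-3}N\exp(-64n/H^2)\big)$.*

*(b) With two behaviour policies and $L=\infty$, replay diverges for every $\alpha$ with at least the same probability.*

*(c) With one behaviour policy and any length $2\le L\le\infty$, replay diverges for every $\alpha$ with probability at least $\min\big(\frac12,\,10^{-3}N\exp(-30n/H)\big)$.*

*(d) If $S\le n\le SH^2/256$, there are an MDP with $3S+6$ pairs and one behaviour policy such that, for any $L\ge2$, with probability at least $1-\exp(-S/32)$, replay with $\alpha=1$ diverges for some target policy.*

*The MDPs in (a) and (b) are deterministic.*

*Proof of (a) and (b) (parts (c) and (d) are in Appendix A).* Take states $o,x,q$ and actions $1,2,3$. Every action leads from $o$ to $x$ and from $q$ to $o$. At $x$, action 1 leads to $o$ and the other two lead to $q$. The target policy plays 1 at $o$ and $q$, and is uniform on $\{1,2\}$ at $x$.

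The columns of $\hat A$ for pairs that $\pi$ never plays are zero. It therefore suffices to find an eigenvalue of the block acting on
$$v_o=v(o,1),\quad v_q=v(q,1),\quad v_1=v(x,1),\quad v_2=v(x,2).$$
Let $\frac12+s$ be the fraction of the sequences from $(o,1)$ that play $a_1=2$. Since $H\ge20$, we have $\gamma^3(1+4/H)\ge(1-3/H)(1+4/H)>1$.

**Part (a).** Let $\mu$ play 2 at $o$ and $q$, and be uniform on $\{2,3\}$ at $x$. The trace is 1 at $(x,2)$ and 0 at every other pair played by $\mu$. The eigenvalue equations are

$$\theta v_q=\gamma v_o,\quad\theta v_1=\gamma v_o,\quad\theta v_2=\gamma v_q,\quad\theta v_o=\tfrac\gamma2v_1-\gamma sv_2+\gamma^2(\tfrac12+s)v_q .$$

They have a solution with $v_o=1$ whenever $\theta\ne0$ is a root of

$$\theta^3-\big(\tfrac12\gamma^2+\tfrac12\gamma^3+\gamma^3s\big)\theta+\gamma^3s.\tag{5}$$

At $\theta=-1$ this polynomial is at least $\gamma^3(1+2s)-1$. If $s\ge2/H$, this is positive, so there is a root below $-1$.

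**Part (b).** The sequences from $(o,1)$ and $(x,1)$ follow $\pi$, except that they play 2 at $o$. All others follow $\pi$, except that they always play 1 at $x$.

Under the second policy the bracket in (3) vanishes at $o$ and $q$, and equals $v_2/2$ at $x$. So the rows for $v_2$ and $v_q$ are multiples of $v_2$, and we may set $v_2=v_q=0$. The remaining equations are

$$\theta v_1=\gamma v_o,\qquad\theta v_o=\gamma sv_1+\big[(\tfrac12-s)\gamma^2+(\tfrac12+s)\gamma^3\big]v_o .$$

If $s\ge4/H$, their characteristic polynomial is at most $1-\gamma^3(1+s)<0$ at $\theta=1$. There is thus a real eigenvalue $\theta>1$, and $1-\alpha+\alpha\theta>1$ for every $\alpha$.

**The probability.** In both cases $n(\frac12+s)$ is $\mathrm{Bin}(n,\frac12)$. A $\mathrm{Bin}(n,p)$ variable with $p>1/n$ is at least its mean with probability above $1/4$ (Greenberg and Mohri, 2014). Apply this with $p=\frac12+4/H$; the case $n=1$ is trivial. The likelihood ratio of $\mathrm{Bin}(n,p)$ to $\mathrm{Bin}(n,\frac12)$ has second moment $(1+64/H^2)^n$. By Cauchy–Schwarz,

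$$\mathbb P(s\ge4/H)\ge\tfrac1{16}\exp(-64n/H^2).$$

Finally, take $\lfloor N/9\rfloor\ge N/18$ disjoint copies of the MDP. If each diverges independently with probability $p_0$, one of them does with probability at least $\frac12\min(1,Np_0/18)$. ∎

**Remark 1.** In these examples the memory contains every transition, so one-step replay finds $Q^\pi$ exactly. The function $Q^\pi$ is also a fixed point of replayed Retrace, but an unstable one. For a single copy of (a) with $\gamma=0.99$ and $n=1000$, it suffices that 513 of the sequences from $(o,1)$ play action 2. This has probability about $0.21$.

### 3.2 Arbitrary behaviour policies

**Theorem 2.** *Fix $\pi$ and any traces satisfying (1). If $nh_*\ge CH^2\ell$, then with probability at least $1-\delta$ the spectral radius of $\hat A$ is below $1-h_*/(4H)$, replay is stable for every $\alpha\in(0,1]$, and its limit $\hat Q$ satisfies*

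$$\|\hat Q-Q^\pi\|\le C\sqrt{\frac{H^3\ell}{nh_*}}.\tag{6}$$

Since $h_*\ge1$, the condition $n\ge CH^2\ell$ always suffices. We use two lemmas, proved in Appendix B. The first says that a row of $\hat A$ behaves like its mean on any fixed subspace of low dimension.

**Lemma 1.** *Fix a pair $z$ and a subspace $V\subseteq\mathbb C^N$ of dimension at most $j$. With probability at least $1-4\cdot25^j\exp(-\kappa nh(z)/H^2)$,*

$$|((\hat A-A)f)(z)|\le\frac{h(z)}{2H}\|f\|\quad\text{for all }f\in V.\tag{7}$$

The second reduces invertibility on a disc to finitely many tests. Let $\mathcal G_\varepsilon$ be the set of points of the lattice $\varepsilon(\mathbb Z+i\mathbb Z)$ in the closed unit disc.

**Lemma 2.** *Let $M(w)=M_0+wM_1$, with $\|M_0^{-1}\|_{\max}\le K$ and $4\varepsilon K\|M_1\|_{\rm sum}\le1$. Suppose that for each $w\in\mathcal G_\varepsilon$ at which $M(w)$ is invertible,*
$$\|M(w)^{-1}\|_{\max}\le2K\quad\Longrightarrow\quad\|M(w)^{-1}\|_{\max}\le K.$$
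*Then $M(w)$ is invertible for all $|w|\le1$.*

*Proof (Theorem 2).* Put $\varrho=1-h_*/(4H)$, $M(w)=I-w\hat A/\varrho$, $K=4H$ and $\varepsilon=1/(48H^2N)$. Since $\|\hat A/\varrho\|_{\rm sum}\le3HN$, these choices are admissible in Lemma 2.

For $w\in\mathcal G_\varepsilon$ and pairs $y,z$, define

$$V_{w,y,z}=\{f:\ (M(w)f)(z')=0\text{ for all }z'\notin\{y,z\}\}.\tag{8}$$

This subspace does not involve row $z$ of $\hat A$, so it is independent of that row. Condition on the other rows, and apply Lemma 1 whenever $\dim V_{w,y,z}\le2$. There are at most $CH^4N^4$ triples $(w,y,z)$. With probability at least $1-\delta/3$, (7) therefore holds for every such triple.

On this event, suppose that $M(w)$ is invertible at a grid point, and let $f=M(w)^{-1}\mathbf 1_y$. For *every* $z$, the space $V_{w,y,z}$ contains $f$ and has dimension at most 2. By (4) and (7),

$$\|\hat Af\|\le\Big(1-\frac{h_*}{2H}\Big)\|f\|\le\varrho^2\|f\| .$$

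Since $f=w\hat Af/\varrho+\mathbf 1_y$, we obtain $\|f\|\le\varrho\|f\|+1$. Hence $\|f\|\le4H/h_*\le K$.

By Lemma 2, $M(w)$ is invertible on the whole disc, so $\hat A$ has no eigenvalue of modulus $\varrho$ or more. Stability for every $\alpha$ follows by convexity of the unit disc. The bound (6) is proved in Appendix C. ∎

**Remark 2.** The expected operator contracts at rate $1-h_*/H$, so replay keeps at least a quarter of its spectral gap guarantee. The error (6) has the worst-case order of a model-based estimate built from $nh_*$ independent transitions per pair (Azar et al., 2013).

For Retrace($\lambda$), $n\ge CH^2N\ell$ gives stability for all target policies at once, with probability at least $1-\delta$ (Appendix B). This matches Theorem 1(d) up to the logarithm.

### 3.3 A single behaviour policy

Example (a) relies on an eigenvalue near $-1$, which damping renders harmless. Example (b) relies on two behaviour policies. Excluding both saves a factor of $H$.

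**Theorem 3.** *Suppose that all sequences have $L=\infty$, the same behaviour policy and the same trace function satisfying (1). If $n\ge CH\ell$, then with probability at least $1-\delta$ replay is stable for every $\alpha\le1/2$.*

By Theorem 1(c), this order cannot be improved.

*Sketch of proof (the full proof is in Appendix D).* A large column of the resolvent gives a vector $v$ with $\|v\|=1$ and $v\approx\zeta\hat Av$, for some $|\zeta|\le1$. Damping restricts $\zeta$ to the region $|1-\zeta|^2\le4(1-|\zeta|)$.

At a pair $z$ where $|v(z)|=1$, the sampling error must fill the gap $\Gamma=1-|\zeta|\,|Av(z)|\ge h(z)/H$. With a single behaviour policy, the variance of $g(v)$ is controlled by $\Gamma$ itself. Concentration then gives $\Gamma\lesssim\sqrt{\Gamma\ell/n}+h(z)\ell/n$, which is impossible when $n\ge CH\ell$.

### 3.4 Every-visit algorithms

An implementation usually updates every pair in a stored sequence, which makes the rows of $\hat A$ dependent. Consider $m$ independent sequences with arbitrary starting distributions, arbitrary behaviour policies, and fixed lengths at most $L<\infty$. Each position $t$ before the end supplies a target for $z_t$, obtained by applying (2) to the rest of the sequence.

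Let $\widehat{\mathcal R}Q(z)$ be the average of all targets for $z$. Let $n_z$ be the number of sequences that supply at least one.

**Theorem 4.** *Fix $\pi$ and any traces satisfying (1), and let $n\ge CL^4H^2\log^2(mL/\delta)$. The probability that $\min_zn_z\ge n$ and yet $\hat A$ has spectral radius at least 1 is at most $\delta$.*

The proof, in Appendix E, replaces independence of the rows by the insensitivity of the resolvent to any one sequence.

Theorem 1(a) holds unchanged in this form. Indeed, $(o,1)$ occurs only as a starting pair, and the targets for $(x,1)$, $(x,2)$ and $(q,1)$ are cut after one step wherever they occur. For fixed $L\ge2$, the factor $H^2$ in Theorem 4 is therefore sharp.

## 4 Discussion of the results

### 4.1 The source of the instability

The thresholds are the price of the control variate $\mathbb E_\pi Q(x_t,\cdot)-c_tQ(z_t)$. Long traces alone do not cause them. To see this, let $\nu(\cdot|x)$ be the distribution proportional to $\pi(\cdot|x)-\mu(\cdot|x)c(x,\cdot)$. Take $\nu=\pi$ at the last step, and wherever this difference vanishes. Now replace the bracket in (3) by

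$$(1-c_t)\,\mathbb E_\nu v(x_t,\cdot).$$

Since $\mathbb E_\mu[1-c\,|\,x]\,\nu=\pi-\mu c$, the expected operator is unchanged. The coefficients are now non-negative on every sequence and still sum to $g(e)\le\gamma$. Replay of these targets is thus stable on every memory and for every $\pi$.

For Retrace(1), $\nu$ is the residual of the maximal coupling of $\pi$ and $\mu$, familiar from speculative decoding (Leviathan et al., 2023). This variant needs all of $\mu(\cdot|x_t)$, whereas Retrace needs only $\mu(a_t|x_t)$. It also loses the control variate, so $Q^\pi$ is in general no longer an exact fixed point in deterministic MDPs.

### 4.2 Other topics of discussion

**Origin of the methods.** Leave-one-out arguments were used for one-step empirical models by Agarwal et al. (2020) and Pananjady and Wainwright (2021). In that setting the empirical operator is automatically a contraction, and only its accuracy is at issue. Following a resolvent along a grid is a standard device in random matrix theory (Erdős et al., 2009). Our variance bounds adapt the total-variance argument of Azar et al. (2013).

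**Control.** For a fixed deterministic target policy, Retrace($\lambda$) coincides with TB($\lambda$) and is stable on every memory. For stochastic target policies that may depend arbitrarily on the memory, Theorem 1(d) rules out a guarantee logarithmic in $N$. It does not show that a particular control algorithm will select an unstable policy.

**Open questions.** Our results concern a memory that is held fixed and generated by policies chosen in advance. We do not treat a memory that is refreshed during learning. We also do not know whether the factor $L^4$ in Theorem 4 can be removed, or whether Theorem 3 extends to truncated sequences.

**Conclusion.** Contraction of the expected operator does not by itself make a multi-step method safe to replay. For Retrace, safety with arbitrary behaviour policies requires a number of sequences per pair that is quadratic in the horizon and logarithmic in the size of the problem, and that number suffices.

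## A Proof of Theorem 1(c) and (d)

**Part (c).** Take states $o,x,\bot$ and two actions. State $o$ leads to $x$, and $\bot$ is absorbing. At $x$, action 1 leads to $o$, and action 2 leads to $o$ or $\bot$ with equal probability.

At $o$ and $\bot$, let $\pi$ play 1 and $\mu$ play 2, so that traces are cut there. At $x$, both play 2 with probability $p=k/(2n)$, where $k=\lceil12n/H\rceil\le n$. Thus $6/H\le p\le\frac12$.

Consider two independent events.

- Exactly $k$ of the sequences from $(o,1)$ play $a_1=2$, and all of these then move to $o$. This has probability $\binom nk(p/2)^k(1-p)^{n-k}\ge4^{-k}\exp(-k)$.
- The fraction $\phi$ of the sequences from $(x,2)$ that move to $o$ is at most $\frac12$. This has probability at least $\frac12$.

On both events, set $v(\bot,\cdot)=0$. In the notation of Section 3.1, the eigenvalue equations become

$$\theta v_1=\gamma v_o,\qquad\theta v_2=\gamma\phi v_o,\qquad\theta v_o=\gamma p(v_1-v_2)+\gamma^2v_o .$$

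They give $\theta^2-\gamma^2\theta-\gamma^2p(1-\phi)=0$. At $\theta=1$ the left side is at most $1-\gamma^2(1+3/H)<0$, so there is an eigenvalue above 1.

The two events hold together with probability at least $\exp(-30n/H)/22$. Disjoint copies finish the proof as before.

**Part (d).** In example (a), replace $x$ by $S$ copies $x^1,\dots,x^S$, and let $o$ lead to a uniformly random copy. Among the sequences from $(o,1)$, let $D_i$ be the number with $z_1=(x^i,2)$ minus the number with $z_1=(x^i,3)$.

At $x^i$, choose $\pi$ to be uniform on action 1 and the more frequent of actions 2 and 3. The fraction of these sequences with $c_1=1$ is then $\frac12+s$, where $s=\sum_i|D_i|/(2n)$. Eigenvectors that are constant across the copies again lead to (5), so it suffices to show $s\ge2/H$.

For $n\ge S$ we have $\mathbb ED_i^2=n/S$ and $\mathbb ED_i^4\le4(n/S)^2$. Hölder's inequality gives $\mathbb E|D_i|\ge\frac12\sqrt{n/S}$, and hence $\mathbb Es\ge\frac14\sqrt{S/n}$.

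Changing one sequence changes $s$ by at most $1/n$. By McDiarmid's inequality, $s\ge\frac18\sqrt{S/n}\ge2/H$ with probability at least $1-\exp(-S/32)$. ∎

## B Proofs of Lemmas 1 and 2 and of Remark 2

*Proof (Lemma 1).* Fix one sequence and a complex vector $v$ with $\|v\|\le1$. Let $\mathbb E_t$ average over $a_t$ given the history up to $x_t$, and put

$$U(v)=\sum_{t\ge1}\gamma b_{t-1}\big(\mathbb E_t[c_tv(z_t)]-c_tv(z_t)\big).$$

This is a sum of martingale differences, so $\mathbb E|U(v)|^2\le\mathbb E\sum_tb_t^2\le\mathbb E\sum_tb_t$.

The linear form $g-U$ has non-negative coefficients. Therefore
$$|g(v)-U(v)|\le g(e)-U(e)\le1+|U(e)|.$$
Since $\sum_tb_t\ge1$, it follows that $\mathbb E|g(v)|^2\le9\,\mathbb E\sum_tb_t$.

Thus $((\hat A-A)v)(z)$ is an average of $n$ independent centred variables, bounded by $4H$, whose average variance is at most $9h(z)$. Apply Bernstein's inequality to the real and imaginary parts. The modulus exceeds $h(z)/(4H)$ with probability at most $4\exp(-\kappa nh(z)/H^2)$.

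The unit ball of $V$ has a $\frac12$-net of size at most $25^j$. The norm of a linear form on $V$ is at most twice its maximum on this net. A union bound gives (7). ∎

*Proof (Lemma 2).* For any matrices, $\|FEF'\|_{\max}\le\|F\|_{\max}\|E\|_{\rm sum}\|F'\|_{\max}$. Suppose that $\|M(w)^{-1}\|_{\max}\le K$ and $|w'-w|\le2\varepsilon$. The Neumann series then shows that $M(w')$ is invertible, with $\|M(w')^{-1}\|_{\max}\le2K$.

Every grid point is joined to 0 by lattice steps inside the disc. Induction along these steps, using the hypothesis at each one, gives the bound $K$ on the whole grid. Every point of the disc is within $2\varepsilon$ of the grid, so one more step finishes the proof. ∎

*Proof (Remark 2, all target policies).* Let $\Lambda$ be the sum of $\gamma^t/\mu(a_t|x_t)$ over all sampled actions in the memory. Its mean is at most $nN^2H$, so $\Lambda\le2nN^2H/\delta$ with probability at least $1-\delta/2$.

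If $\max_x\|\pi(\cdot|x)-\pi'(\cdot|x)\|_1\le\varepsilon$, the corresponding Retrace traces differ by at most $\varepsilon/\mu(a_t|x_t)$. By the left side of (2),
$$\|\hat A_\pi-\hat A_{\pi'}\|\le\varepsilon H(1+2\Lambda).$$
This is at most $1/(4H)$ for $\varepsilon=\delta/(20nN^2H^3)$.

Take an $\varepsilon$-net of at most $(3/\varepsilon)^N$ policies. Apply Lemma 1 with $V=\mathbb C^N$ to every row and every policy in the net. For $n\ge CH^2N\ell$, with probability at least $1-\delta/2$, this gives $\|\hat A_\pi\|\le1-1/(2H)$ on the net. Hence $\|\hat A_\pi\|\le1-1/(4H)$ for all $\pi$. ∎

## C Proof of the error bound in Theorem 2

We need a form of Bernstein's inequality for sums of entire martingales. The argument is standard.

**Lemma 3.** *Let $X_1,\dots,X_m$ be independent. Suppose that each is a sum $\sum_tY_t$ of complex martingale differences, with $Y_t$ measurable for $\mathcal F_{t+1}$ and*
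$$\mathbb E[Y_t|\mathcal F_t]=0,\qquad|Y_t|\le B,\qquad\mathbb E\Big[\sum_{k\ge t}|Y_k|^2\,\Big|\,\mathcal F_t\Big]\le B^2 .$$
*Then for $p>0$, with probability at least $1-4\exp(-p)$,*
$$\Big|\sum_iX_i\Big|\le C\Big(p\sum_i\mathbb E|X_i|^2\Big)^{1/2}+CBp .$$

*Proof.* It suffices to treat real variables. For one of them, let $T=\sum_t\mathbb E[Y_t^2|\mathcal F_t]$. Expanding $T^j$ over ordered indices and conditioning successively gives $\mathbb ET^j\le j!\,B^{2(j-1)}\mathbb ET$.

For $|a|\le1/(4B)$, the exponential supermartingale gives $\mathbb E\exp(2aX-4a^2T)\le1$. By Cauchy–Schwarz and the moment bound,

$$\mathbb E\exp(aX)\le\big(\mathbb E\exp(4a^2T)\big)^{1/2}\le(1+8a^2\mathbb ET)^{1/2}\le\exp(4a^2\mathbb EX^2).$$

Multiply over $i$ and apply Chernoff's bound. ∎

**Reduction to the expected operator.** Work on the event where $I-\hat A$ is invertible. Put $\Delta=\hat Q-Q^\pi$ and $\omega=\widehat{\mathcal R}Q^\pi-Q^\pi$, so that $(I-\hat A)\Delta=\omega$.

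Delete equation $z$ from this system. The span of the solutions of the remaining equations is independent of the sequences from $z$. It contains $\Delta$ and has dimension at most 2. By Lemma 1, outside an event of probability $\delta/3$, (7) holds with $f=\Delta$ for all $z$.

Let $F=(I-A)^{-1}\ge0$. By (4), $Fh=He$, so the entries of $F$ are at most $H/h_*$. From $\Delta=F\omega+F(\hat A-A)\Delta$ we obtain
$$\|\Delta\|\le\|F\omega\|+\tfrac12\|\Delta\|.$$

**The variance.** Each $\omega(z)$ is an average of sums $\sum_tb_t\epsilon_t$, where $\epsilon_t$ is the temporal difference of $Q^\pi$. These differences are conditionally centred and bounded by $2H$. Their conditional variance $\sigma^2(z_t)$ satisfies, with squares taken componentwise,

$$\sigma^2\le\gamma^2P^\pi(Q^\pi)^2-(Q^\pi-r)^2\le2He-(I-\gamma P^\pi)(Q^\pi)^2 .$$

Hence $(I-\gamma P^\pi)^{-1}\sigma^2\le2H^2e$. Since $b_t^2\le b_t$ and $\mu c\le\pi$, each sum satisfies the hypotheses of Lemma 3 with $B=2H$.

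Let $(Wf)(z)$ be the average of $\mathbb E\sum_tb_tf(z_t)$ over the sequences from $z$. By (2), $I-A=W(I-\gamma P^\pi)$, so $FW=(I-\gamma P^\pi)^{-1}$.

A coordinate $(F\omega)(y)$ is therefore a sum as in Lemma 3, with $B=2H^2/(nh_*)$ and total variance at most

$$\frac1n\sum_zF(y,z)^2(W\sigma^2)(z)\le\frac H{nh_*}(FW\sigma^2)(y)\le\frac{2H^3}{nh_*}.$$

Take $p=\log(12N/\delta)$ and a union bound over $y$. Since $nh_*\ge H\ell$, the term $Bp$ is absorbed by the variance term, and (6) follows. ∎

## D Proof of Theorem 3

Let $P^{c\mu}$ be defined like $P^\pi$, with $\mu c$ in place of $\pi$. Put $W=(I-\gamma P^{c\mu})^{-1}$. Then $We=h$ and $A=\gamma W(P^\pi-P^{c\mu})$, as in Munos et al. (2016).

**Lemma 4.** *Fix a pair $z$, a complex vector $v$ with $\|v\|\le1$, a number $|\zeta|\le1$, and $0<\tau\le1/H$. Put $u=Av$ and $d=v-\zeta u$. With probability at least $1-4\exp(-n\tau)$,*

$$|((\hat A-A)v)(z)|\le C\sqrt\tau\Big(\sqrt{1-|u(z)|}+|1-\zeta|+\sqrt{h(z)}\,\|d\|\Big)+C\tau.\tag{9}$$

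*Proof.* Telescoping gives $g(v)-u(z_0)=\sum_{t\ge0}b_tm_t$, where

$$m_t=\gamma\big[\mathbb E_\pi v(x_{t+1},\cdot)+c_{t+1}(u-v)(z_{t+1})\big]-u(z_t).$$

Since $u=\gamma P^{c\mu}u+\gamma(P^\pi-P^{c\mu})v$, the $m_t$ are martingale differences. They are bounded by 4. Write $\sigma^2(z_t)$ for their conditional variance.

To bound it, define an auxiliary variable $Y$ for each starting pair. Draw the next state $x'$, then draw $a'\sim\pi(\cdot|x')$. With probability $\mu(a'|x')c(x',a')/\pi(a'|x')$, *continue* and set $Y=u(x',a')$. Otherwise *stop* and set $Y=v(x',a')$.

As functions of the starting pair, let $s^2=\gamma\operatorname{Var}Y$ and $k=\gamma\,\mathbb P(\text{stop})$. Since $\gamma\mathbb EY=u$,
$$s^2\le\gamma P^{c\mu}|u|^2+\gamma(P^\pi-P^{c\mu})|v|^2-|u|^2 .$$
Applying $W$ to this inequality and to $k=\gamma(P^\pi-P^{c\mu})e$ gives

$$Ws^2\le A|v|^2-|u|^2\le2(e-|u|),\qquad Wk=Ae\le e.\tag{10}$$

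Put $\bar y=\mathbb E[Y|x']$. Now draw $a'\sim\mu(\cdot|x')$, and let $D=c\,(u-v)$ evaluated at $(x',a')$. Then
$$m_t=\gamma(\bar y-\mathbb EY)+\gamma\big(D-\mathbb E[D|x']\big),$$
and the two terms are orthogonal. Moreover,

$$D-(1-\zeta)\bar y=(1-\zeta)\,c\,(u-\bar y)-(1-\zeta)(1-c)\,\bar y-c\,d .$$

We have $\mathbb E_\mu[c^2|u-\bar y|^2\,|\,x']\le\operatorname{Var}(Y|x')$ and $\mathbb E_\mu[(1-c)^2|x']\le\mathbb P(\text{stop}\,|\,x')$. Using $|\bar y|\le1$ and $|1-\zeta|\le2$, we conclude that
$$\sigma^2\le12s^2+3|1-\zeta|^2k+3\|d\|^2e .$$
By (10),

$$W\sigma^2\le24(e-|u|)+3|1-\zeta|^2e+3\|d\|^2h .$$

The conditional expectation of $\sum_{j\ge t}|b_jm_j|^2$ is at most $(W\sigma^2)(z_t)$. So Lemma 3 applies with $B=6+2\sqrt H\|d\|$, with variance at most $(W\sigma^2)(z)$ per sequence, and with $p=n\tau$. Since $\tau\sqrt H\le\sqrt\tau$, this gives (9). ∎

*Proof (Theorem 3).* It suffices to show that $(I+\hat A)/2$ has spectral radius below 1. Let $M(w)=I-w(I+\hat A)/2$ and $\zeta=w/(2-w)$. The condition $|w|\le1$ means $2|\zeta|\le|1+\zeta|$. Therefore $|\zeta|\le1$ and

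$$|1-\zeta|^2=2+2|\zeta|^2-|1+\zeta|^2\le4(1-|\zeta|).\tag{11}$$

Put $\tau=\kappa/H$, $K=2/\tau$ and $\varepsilon=1/(8KHN)$, where $\kappa$ is a small constant chosen at the end. Until then, the constants $C$ do not depend on $\kappa$.

**A good event.** Define the subspaces (8) using the present $M$. Whenever one has dimension at most 2, apply Lemma 4, conditionally on the rows other than $z$, to a $(\tau/H)$-net of its unit ball. Such a net has at most $(3H/\tau)^4$ points.

Moving $v$ by $\tau/H$ changes either side of (9) by at most $C\tau$. Thus (9), with a larger $C$, holds on all these unit balls, except with probability $C(NH/\kappa)^C\exp(-n\tau)$.

**Bounding a column.** On this event, suppose that $M(w)$ is invertible at a grid point and that $f=M(w)^{-1}\mathbf 1_y$ has norm above $K$. Let $v=f/\|f\|$, which satisfies (9) for every $z$. Since $f=\zeta\hat Af+\mathbf 1_y/(1-w/2)$,

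$$|d(z)|\le|((\hat A-A)v)(z)|+\tau\quad\text{for all }z.\tag{12}$$

Combining (9) and (12) gives $\|d\|\le C\sqrt\tau+C\sqrt\kappa\,\|d\|$. For small $\kappa$, this yields $\|d\|\le C\sqrt\tau$.

Choose $z$ with $|v(z)|=1$, and put $\Gamma=1-|\zeta||u(z)|$. Then $\Gamma\le|d(z)|$, and $\Gamma$ is at least both $1-|u(z)|$ and $1-|\zeta|$. By (9), (11) and (12),

$$\Gamma\le C\sqrt{\tau\Gamma}+C\tau h(z).$$

Hence $\Gamma\le C\kappa h(z)/H$. But (4) gives $\Gamma\ge1-|u(z)|\ge h(z)/H$, a contradiction for small $\kappa$.

Every column therefore has norm at most $K$, and Lemma 2 applies. With $\kappa$ now fixed, the failure probability is at most $\delta$ when $n\ge CH\ell$. ∎

## E Proof of Theorem 4

We use the main moment inequality of Bousquet et al. (2020). Let $Z_1,\dots,Z_k$ be independent, and let $\psi_1,\dots,\psi_k$ be real functions of them. Suppose that for each $j$:

- $|\mathbb E[\psi_j|Z_j]|\le B$;
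- $\psi_j$ has mean zero given all the variables other than $Z_j$;
- changing one variable other than $Z_j$ changes $\psi_j$ by at most $\beta$.

Then for $p\ge2$,

$$\Big\|\sum_j\psi_j\Big\|_{L^p}\le12\sqrt2\,pk\beta\lceil\log_2k\rceil+4B\sqrt{pk}.\tag{13}$$

**Setup.** We may assume $N\le mL$ and $n\le m$, since otherwise the event in the theorem is empty. In particular $H\le m$.

Let $g_{j,t}$ be the form (3), viewed as a row vector, for the part of sequence $j$ starting at position $t$. Put

$$E_j(w)=\sum_t\mathbf 1_{z_t}\big(\mathbf 1_{z_t}^\top-w\,g_{j,t}\big),\qquad M(w)=\sum_jE_j(w)=D(I-w\hat A),$$

where $D$ is the diagonal matrix counting the targets for each pair. For $|w|\le1$ we have $\|E_j(w)\|_{\rm sum}\le\Lambda:=3L^2$.

Let $K=2H/n$ and $\varepsilon=1/(24m^2L^2)$. These choices are admissible in Lemma 2 when $\min_zn_z\ge n$. Fix $w\in\mathcal G_\varepsilon$ and pairs $y,z$, and drop $w$ from the notation.

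**A Lipschitz extension.** Consider the set of invertible matrices $M$ with $\|M^{-1}\|_{\max}\le2K$. By the resolvent identity, each coordinate of $M^{-1}\mathbf 1_y$ is $4K^2$-Lipschitz on this set for $\|\cdot\|_{\rm sum}$.

Extend the real and imaginary parts to all matrices with the same Lipschitz constant (McShane's extension), and clip them to $[-2K,2K]$. This gives a deterministic map $\varphi$ that equals $M^{-1}\mathbf 1_y$ on the set and satisfies

$$\|\varphi(M)\|\le3K,\qquad\|\varphi(M)-\varphi(M')\|\le6K^2\|M-M'\|_{\rm sum}.$$

**The mean of row $z$.** Condition on the set $J$ of sequences that supply a target for $z$, and on all sequences outside $J$. Suppose that $|J|=n_z\ge n$. The sequences in $J$ remain independent.

Let $R_j$ be row $z$ of $E_j$, and let $\bar R_j$ be its conditional mean. Since $R_j=0$ when $j\notin J$, we have $\bar R_j=\mathbb ER_j/\mathbb P(j\in J)$. By the Markov property and Section 1,
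$$\bar R_j=\nu_j(\mathbf 1_z^\top-w\,q_j),$$
where $\nu_j\ge1$ is the conditional mean number of targets for $z$, and $q_j$ is a non-negative row vector with sum at most $\gamma$. Consequently,

$$|f(z)|=\|f\|\quad\Longrightarrow\quad\Big|\sum_{j\in J}\bar R_jf\Big|\ge\frac{n_z}H\|f\|.\tag{14}$$

**The fluctuation of row $z$.** Put
$$T=\sum_{j\in J}(R_j-\bar R_j)\varphi(M),\qquad\psi_j=(R_j-\bar R_j)\varphi(M-E_j).$$
Then $|T-\sum_j\psi_j|\le12n_z\Lambda^2K^2$.

The matrix $M-E_j$ does not depend on sequence $j$. So the real and imaginary parts of the $\psi_j$ satisfy the hypotheses of (13), with $B=6\Lambda K$ and $\beta=24\Lambda^2K^2$. By Markov's inequality, except with probability $2\exp(-p)$,

$$|T|\le Cn_zK\Big(\Lambda^2K\,p\log m+\Lambda\sqrt{p/n}\Big).$$

Take $p=C\log(mL/\delta)$, which allows a union bound over $w,y,z$. By the assumed lower bound on $n$, we have $|T|\le n_zK/(2H)$ for all these triples, outside an event of probability $\delta$.

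**Conclusion.** Suppose that $\min_zn_z\ge n$ and that $\|M(w)^{-1}\|_{\max}\le2K$ at a grid point. Then $f=M^{-1}\mathbf 1_y$ equals $\varphi(M)$. Choose $z$ with $|f(z)|=\|f\|$. By (14),

$$1\ge|(Mf)(z)|\ge\frac{n_z}H\Big(\|f\|-\frac K2\Big).$$

Hence $\|f\|\le H/n+K/2=K$. By Lemma 2, $I-w\hat A$ is invertible for all $|w|\le1$, so $\hat A$ has spectral radius below 1. ∎
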